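# The Limits of the First-order Approach: Learning Contracts for Heterogeneous Agents with Arbitrarily Many Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal posts monotone contracts with payments in $[0,1]$ to agents drawn independently from an unknown population, and observes only the outcomes. Every agent satisfies the conditions under which Zuo (2024) reduced this problem to Lipschitz bandits: outcome tail probabilities are concave and Lipschitz in effort, and cost is strongly convex. Treating the Lipschitz and convexity parameters as constants, we determine what can be learned when the number of outcomes is unrestricted.

First, an $\varepsilon$-optimal contract can be learned from $\exp(\widetilde O(1/\varepsilon))$ samples, however many outcomes there are. If the second derivatives of the tail probabilities are bounded by a fixed $M\ge1$, then $\exp(\widetilde O(\varepsilon^{-2/3}))$ samples suffice. Second, both exponents are optimal up to logarithmic factors, even if every posted contract reveals its exact outcome distribution. Third, the corresponding minimax regrets, in the worst case over outcome spaces, are $T/(\ln T)^{1+o(1)}$ and $T/(\ln T)^{3/2+o(1)}$. Under adversarial arrivals the worst-case regret is linear.

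## 1 Introduction

The first-order approach describes an agent's hidden effort by a stationarity condition [17]. Zuo [19] brought it to online contract design and obtained two kinds of guarantee for general contracts. For heterogeneous agents, the principal's utility is Lipschitz, so a Lipschitz bandit algorithm applies. Its worst-case cost is exponential in the number $m$ of outcomes. For identical agents, under a related set of assumptions, $\widetilde O(\varepsilon^{-6})$ samples suffice regardless of $m$.

Independence of $m$ matters when performance is recorded finely, as with revenue or completion time. It is also plausible for heterogeneous agents. Each agent solves a one-dimensional concave problem, and the bandit reduction retains only one consequence of that fact. We therefore ask:

> *Under the first-order approach, can a principal learn a contract for an arbitrary population at a cost independent of the number of outcomes? If so, how small can that cost be?*

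### 1.1 Summary of Results

Throughout, contracts are monotone and bounded, and agents satisfy Assumption 1 below. Let $M\in[1,\infty]$ bound the curvature of the production technology. The case $M=\infty$ adds nothing to the heterogeneous-agent assumption of [19]. Put
$$D=\min\{1/\varepsilon,\ (M/\varepsilon^2)^{1/3}\}.$$
For stochastic arrivals, $m$ above a constant and small $\varepsilon$, we prove
$$\ln(\text{sample complexity})=\widetilde\Theta(\min\{m,D\}),$$
where the tilde hides powers of $\ln(1/\varepsilon)$.

**Learning with Arbitrarily Many Outcomes.** Section 3 gives the algorithm. It experiments with contracts that have about $D$ steps, and evaluates more complicated contracts by analytic continuation in the number of steps.

**A Matching Lower Bound.** Section 4 gives populations that behave exactly like a reference population, except on a small hidden set containing every near-optimal contract. In particular, no bound polynomial in $m$ and $1/\varepsilon$ is possible. We also derive the regret rates and separate stochastic from adversarial arrivals.

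### 1.2 Organization of Paper

Section 2 sets up the problem. Sections 3 and 4 state and discuss the two bounds, and Sections 5 and 6 prove them. Section 7 concludes. The appendix constructs the agent types used in the lower bound.

### 1.3 Additional Related Works

Ho, Slivkins and Vaughan [10] and Zhu et al. [18] treat contract learning as a bandit problem. Ai, Simchi-Levi and Zhong [1] show that the minimax regret for unrestricted bounded contracts is $\widetilde\Theta(T^{m/(m+1)})$ for each fixed $m$. Their constants depend on $m$, and their lower bound uses a finite-action agent without first-order conditions. Polynomial guarantees are known for a single agent with stochastic dominance and diminishing returns [4], and for single-dimensional cost types [3]. Here both costs and technologies may vary across the population.

Several of our tools have earlier sources. Integrating responses along scaled contracts is the envelope argument that [19] uses to learn costs. Moving a contract toward the reward vector comes from Dütting, Roughgarden and Talgam-Cohen [8]. Random sparsification is Maurey's method [15]. Extrapolating bounded analytic functions is a central idea in population recovery [5, 14, 16].

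The lower bound draws on Barron's Fourier representation by ridge functions [2], on hiding a ridge function in a small cap [7, 13], and on altering a Gaussian along a hidden direction [6].

## 2 The Model and Preliminaries

### 2.1 Basic Components

There are $m=d+1$ outcomes with known values $0=\pi_0<\dots<\pi_d\le1$. An agent chooses effort $a\in[0,1]$. His type consists of an increasing cost $c$ with $c(0)=0$ and outcome probabilities $f_j(a)$. The tail probabilities are $G_j(a)=\sum_{i\ge j}f_i(a)$, so $G_0=1$ and $G_{d+1}=0$.

**Assumption 1.** For every type, $c$ and all $G_j$ are twice differentiable, and:

1. $-M\le G_j''\le0$, where $M\in[1,\infty]$;
2. $c''\ge\lambda$;
3. $|G_j'|\le L$.

The inequality $G_j''\le 0$ is Rogerson's convexity of the distribution function condition (CDFC). We fix $L,\lambda>0$. Unless stated otherwise, constants depend only on these two numbers.

A *contract* always means a vector with $0\le s_0\le\dots\le s_d\le1$. This applies both to posted contracts and to the benchmark. Set $s_{-1}=0$, $s_{d+1}=1$ and $x_j=s_j-s_{j-1}$. Then $x$ is a probability vector on the *thresholds* $\{0,\dots,d+1\}$. By Abel summation, the agent's utility is
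$$u_{\mathsf A}(a;s)=\langle x,G(a)\rangle-c(a).$$
It is $\lambda$-strongly concave in $a$, so the best response is unique.

### 2.2 Repeated Interactions

In each round the principal posts a contract $s$, a fresh type is drawn from an unknown population, and she observes the outcome. Let $P_s$ be the law of that outcome. Her expected utility is $u_{\mathsf P}(s)=\langle\pi-s,P_s\rangle$, with supremum $\mathtt{OPT}$. A contract is $\varepsilon$-optimal if its utility is at least $\mathtt{OPT}-\varepsilon$. The regret over $T$ rounds is $T\cdot\mathtt{OPT}-\mathbb E\sum_tu_{\mathsf P}(s_t)$.

Let $T^*(\varepsilon,m,M)$ be the least number of rounds that suffices to output an $\varepsilon$-optimal contract with probability $2/3$, for every population satisfying Assumption 1 on at most $m$ outcomes.

### 2.3 The Agents' Value

Our algorithm learns the convex function $V(s)=\mathbb E\max_a u_{\mathsf A}(a;s)$, which takes values in $[0,1]$. An agent can keep his effort when the contract changes, so
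$$V(s')\ge V(s)+\langle s'-s,P_s\rangle. \tag{1}$$
Thus $V$ is monotone and $1$-Lipschitz in the supremum norm. Set $\delta=\varepsilon^2/100$.

**Lemma 1.**

(a) *One round gives an unbiased estimate of $V(s)$ with values in $[0,1]$.*

(b) *An estimate of $V$ that is accurate to $4\delta$ on all contracts yields an $\varepsilon$-optimal contract without further samples.*

*Proof.* (a) By (1), $\langle s,P_{ts}\rangle$ is a subgradient of $t\mapsto V(ts)$. Since $V(0)=0$, we have $V(s)=\int_0^1\langle s,P_{ts}\rangle\,dt$. Post $ts$ for uniform $t\in[0,1]$, and record $s_j$ if outcome $j$ occurs.

(b) Put $s'=(1-\varepsilon/2)s+(\varepsilon/2)\pi$. Applying (1) in both directions gives
$$u_{\mathsf P}(s)\le\frac{V(s')-V(s)}{\varepsilon/2}\le\frac{u_{\mathsf P}(s')}{1-\varepsilon/2}.$$
Choose $s$ to maximize the estimate of $V(s')-V(s)$ to within $\delta$. Then $u_{\mathsf P}(s')\ge(1-\varepsilon/2)(\mathtt{OPT}-34\delta/\varepsilon)\ge\mathtt{OPT}-\varepsilon$. ∎

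## 3 Learning Contracts with Arbitrarily Many Outcomes

### 3.1 Structural Property: Analyticity in the Number of Steps

Fix a contract $s$ and an integer $n\ge1$. For $t\in(0,1]$ let $J(t)=\min\{j:s_j\ge t\}$. For each $N\ge0$, define a random contract $S_N$ as follows.

1. Divide the payment range $(0,1]$ into $n$ equal *strata*.
2. Cut it further at $N$ independent uniform points, which produces $n+N$ pieces.
3. Independently give each piece the threshold $J(t)$, with $t$ uniform in the stratum containing that piece.
4. Let the increment of $S_N$ at $j$ be the total length of the pieces with threshold $j$.

Then $S_N$ is a contract with at most $n+N$ steps, and $\mathbb ES_N=s$. Put $v_N(s)=\mathbb EV(S_N)$ and define the entire function
$$H_s(\rho)=e^{-\rho}\sum_{N\ge0}\frac{\rho^N}{N!}v_N(s).$$
For $\rho>0$, this is the expected value of $V$ when the cuts form a Poisson process of rate $\rho$.

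**Proposition 1.** *Under Assumption 1, for every $K>0$,*
$$0\le H_s(K)-V(s)\le\frac1{\lambda K}\min\Big\{L^2,\frac{7M(1+\ln n)}n\Big\}.$$

**Proposition 2.** *Under Assumption 1, $|H_s(\rho)|\le1+2L$ whenever $\operatorname{Re}\rho\ge0$.*

Proposition 2 lets us infer $H_s(K)$ from $v_N(s)$ for $N$ up to roughly $\sqrt K$, whereas sampling at rate $K$ would use about $K$ cuts.

### 3.2 Algorithm and Main Result

The *pattern* of $S_N$ is the ordered list of the (stratum, threshold) pairs of its pieces. Given the pattern, the law of $S_N$ does not depend on $s$. Hence $v_N(s)$ is a known convex combination of the numbers $\mathbb E[V(S_N)\mid\text{pattern}]$, and the same experiments serve all $s$.

The algorithm also maintains a set $\Gamma$ of thresholds. Let $s^+$ be obtained by moving each increment of $s$ down to the nearest threshold in $\Gamma$, and $s^-$ by moving each increment up. Then $s^-\le s\le s^+$.

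**Algorithm 1.** For a large constant $C_1$, set
$$n=\lceil C_1D\ln(1/\varepsilon)\rceil,\qquad K=\frac{n^2}{\ln(3(1+2L)n/\delta)},\qquad\Gamma=\{0,d+1\}.$$

1. *Sample.* For every pattern with at most $13n$ pieces and thresholds in $\Gamma$, estimate its mean value to accuracy $e^{-8n}$ using Lemma 1(a). This gives estimates $\hat v_N(s)$ for $N\le12n$ and all $s$ whose increments are supported on $\Gamma$.
2. *Extrapolate.* For these $s$, put $\hat H_s(\rho)=e^{-\rho}\sum_{N\le12n}\hat v_N(s)\rho^N/N!$. Write $\hat H_s\big(n\frac{1+z}{1-z}\big)=\sum_l\hat h_lz^l$ and set
$$\hat V(s)=\sum_{l<n}\hat h_l\Big(\frac{K-n}{K+n}\Big)^l.$$
3. *Refine.* If some contract $s$ has $\hat V(s^+)-\hat V(s^-)>3\delta$, post $s^+$ for $\lceil C_1\delta^{-2}\ln(1/\varepsilon)\rceil$ rounds, add $j$ and $j+1$ to $\Gamma$ for each observed outcome $j$, and return to Step 1.
4. *Output.* Otherwise apply Lemma 1(b) to the estimate $s\mapsto\hat V(s^-)$.

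**Theorem 1.** *Under Assumption 1 with stochastic arrivals, for every $\varepsilon\in(0,1/3]$, the principal can find an $\varepsilon$-optimal contract with probability at least $1-\varepsilon$ in*
$$\exp\big(C\min\{m,D\}\ln^2(1/\varepsilon)\big)$$
*rounds.*

### 3.3 Discussion of Result

Unlike the worst-case bounds of [1, 18] and the bandit reduction of [19], this bound stops growing once $m$ exceeds $D$. It requires no density bound and no knowledge of where the outcome distributions put their mass. We make no claim about running time.

The exponents come from the extrapolation. Without it, reaching accuracy $\delta$ through Proposition 1 calls for about $\varepsilon^{-2}$ steps, or about $\varepsilon^{-1}$ steps when $M$ is fixed.

## 4 A Matching Lower Bound

### 4.1 Main Result

**Theorem 2.** *There is a constant $C$ with the following property. Let $k\ge C$ be an integer, let $M\in[1,\infty]$, and put*
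$$\varepsilon_k=\frac{\min\{1,\sqrt{M/k}\}}{Ck\ln^2k}.$$
*There are populations $\mathcal D_\sigma$, indexed by $\sigma\in\{\pm1\}^k$, on $4k+1$ outcomes, that satisfy Assumption 1 and such that, for uniform $\sigma$, any algorithm posts an $\varepsilon_k$-optimal contract within $T$ rounds with probability at most $Te^{-k/512}$. This holds even if posting $s$ reveals $P_s$ exactly.*

**Corollary 1.** *There is a constant $C$ such that, for $m\ge C$, $\varepsilon\le1/C$ and $M\in[1,\infty]$,*
$$\frac{\min\{m,D\}}{C\ln^2(1/\varepsilon)}\le\ln T^*(\varepsilon,m,M)\le C\min\{m,D\}\ln^2(1/\varepsilon).$$

*Proof.* The upper bound is Theorem 1. For the lower bound take
$$k=\Big\lfloor\min\Big\{\frac{m-1}4,\ \frac{D}{C'\ln^2(1/\varepsilon)}\Big\}\Big\rfloor.$$
For a large constant $C'$ we have $\varepsilon_k\ge\varepsilon$. Counting the output as one more posted contract gives $T^*+1\ge\frac23e^{k/512}$. ∎

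### 4.2 Implications in the Online Learning Setting

**Stochastic agent arrival.** Let $\mathtt{Reg}_M(T)$ be the supremum, over finite outcome spaces, of the minimax regret under Assumption 1.

**Corollary 2.** *We have $\mathtt{Reg}_\infty(T)=T/(\ln T)^{1+o(1)}$. For each fixed $M\in[1,\infty)$, we have $\mathtt{Reg}_M(T)=T/(\ln T)^{3/2+o(1)}$.*

*Proof.* Apply Theorem 1 with $\varepsilon=C(\ln\ln T)^2/\ln T$ in the first case and $\varepsilon=C\sqrt M(\ln\ln T)^3/(\ln T)^{3/2}$ in the second. For a large $C$, learning takes at most $\sqrt T$ rounds. Posting the output thereafter gives regret $O(\sqrt T+\varepsilon T)$. Conversely, Theorem 2 with $k=\lceil512\ln(2T)\rceil$ gives regret at least $T\varepsilon_k/2$. ∎

**Adversarial agent arrival.** Now let an oblivious adversary choose the types, and measure regret against the best fixed contract in hindsight. The classical binary-search adversary for thresholds [11] rules out any analogue of Theorem 1.

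**Proposition 3.** *With $2^T$ outcomes, adversarial arrivals satisfying Assumption 1 can force regret $\Omega(T)$.*

*Proof.* Let $\pi_j\ge1/2$ for $j\ge1$. Put $b=\min\{L,1\}$, $\lambda'=\max\{\lambda,1\}$ and $\eta=b^2/\lambda'\le1$. All agents have cost $\lambda'a^2/2$.

Run a binary search on $\{1,\dots,2^T-1\}$, and toss a fair coin at the current midpoint $j$. On heads, send an agent who produces $j$ with probability $ba$ and $0$ otherwise, and continue below $j$. On tails, send an agent who always produces $j$, and continue above $j$.

The principal earns at most $\eta s_j$ on heads and exactly $\pi_j-s_j$ on tails, hence at most $\pi_j/2$ on average. Every heads midpoint exceeds every tails midpoint. So one contract pays $1/4$ on all heads midpoints, and nothing on outcome $0$ or on any tails midpoint. It earns at least $\eta/16$ on heads and $\pi_j$ on tails. The expected regret is therefore at least $\eta T/32$. ∎

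### 4.3 Discussion of Result

For $m$ up to about $D$, Theorem 2 shows that an exponential dependence on $m$, as in the bandit reduction, is unavoidable. Beyond that point Theorem 1 removes it.

The difficulty in the construction is that type probabilities must be nonnegative. A localized bump in utility is naturally a signed combination of agents' responses. We must add enough agents to cancel the negative weights without revealing where the bump is.

## 5 Proofs for the Upper Bound in Section 3

**Proof of Proposition 1.** Let $\tilde s$ be the random contract with Poisson cuts of rate $K$, and let $\tilde x$ be its increments. Since $\mathbb E\tilde s=s$, the lower bound is Jensen's inequality.

Fix a type and let $a$ be its best response to $s$. Optimality gives $u_{\mathsf A}'(a;s)(b-a)\le0$ for all $b\in[0,1]$. Strong concavity then gives
$$\max_bu_{\mathsf A}(b;\tilde s)\le u_{\mathsf A}(a;\tilde s)+\frac{\langle\tilde x-x,G'(a)\rangle^2}{2\lambda}.\tag{2}$$
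The first term has mean $u_{\mathsf A}(a;s)$.

Let $o_i$ be the difference between the largest and smallest values of $G_j'(a)$ over the thresholds available to stratum $i$. Different strata are independent. Two points $t,t'$ in one stratum share a piece with probability $e^{-K|t-t'|}$, and otherwise receive independent thresholds. Integrating the covariances gives
$$\mathbb E\langle\tilde x-x,G'(a)\rangle^2\le\frac2{nK}\sum_{i=1}^n\frac{o_i^2}4.\tag{3}$$
Since $o_i\le2L$, this proves the first bound.

For the second, let $M<\infty$. Write $o_i=|\Delta_i'(a)|$, where $\Delta_i=G_j-G_{j'}$ for two thresholds $j\le j'$ of stratum $i$. The functions $\Delta_i$ are probabilities of disjoint outcome intervals, so they are nonnegative and sum to at most one. Also $|\Delta_i''|\le M$.

For $1\le r\le n$, put $t=\frac12(rM)^{-1/2}\le\frac12$ and choose $b\in[0,1]$ with $|b-a|=t$. Taylor's theorem gives
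$$t\,o_i\le\Delta_i(a)+\Delta_i(b)+Mt^2/2.$$
Sum this over the $r$ strata with the largest $o_i$. The right side is at most $17/8$, so the $r$-th largest $o_i$ is at most $5\sqrt{M/r}$. Hence $\sum_io_i^2\le25M(1+\ln n)$. Substitute this into (2) and (3), and average over types. ∎

**Proof of Proposition 2.** For a bounded function $F$ of the increments, define $H[F]$ as we defined $H_s$, with $F$ in place of $V$. For each $\rho$, this is integration against a finite complex measure. If $F$ is linear, then $H[F]=F(x)$.

First take $F(x)=e^{\mathrm i\langle w,x\rangle}$ for a real vector $w$. Let $W=\operatorname{diag}(w)$. Let $\xi_i$ be the unit vector whose entries are the square roots of the threshold probabilities in stratum $i$. A piece of length $t$ in that stratum contributes the factor $\xi_i^\top e^{\mathrm itW}\xi_i$ to $\mathbb EF$. For $\rho>0$, the whole stratum therefore contributes
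$$e^{-\rho/n}\sum_{r\ge0}\rho^r\int_{\substack{t_0,\dots,t_r\ge0\\t_0+\dots+t_r=1/n}}\ \prod_{l=0}^r\xi_i^\top e^{\mathrm it_lW}\xi_i\;dt_1\cdots dt_r.$$
By iterating Duhamel's formula, this equals
$$\xi_i^\top e^{B_i/n}\xi_i,\qquad B_i=\mathrm iW-\rho(I-\xi_i\xi_i^\top).$$
Thus $H[F](\rho)=\prod_i\xi_i^\top e^{B_i/n}\xi_i$. Both sides are entire, so this holds for all complex $\rho$.

If $\operatorname{Re}\rho\ge0$, then $B_i+B_i^*=-2\operatorname{Re}\rho\,(I-\xi_i\xi_i^\top)$ is negative semidefinite. Each $e^{B_i/n}$ is then a contraction, and $|H[F](\rho)|\le1$.

Now fix a type and put $w_j(a)=G_j'(a)-\min\{c'(a),L\}$, so $|w_j(a)|\le2L$. Marginal utility is decreasing in effort, and it is negative wherever $c'>L$. Hence
$$\max_au_{\mathsf A}(a;s)=\langle x,G(0)\rangle+\int_0^1\langle x,w(a)\rangle_+\,da.$$
Write $y_+=(y+|y|)/2$. The linear terms contribute at most $1+L$ in absolute value. On $[-2L,2L]$,
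$$|y|=L-\frac{8L}{\pi^2}\sum_{r\text{ odd}}\frac{\cos(\pi ry/(2L))}{r^2},$$
and the absolute values of these coefficients sum to $2L$. By the bound for exponentials, the terms $|y|/2$ contribute at most $L$. Averaging over types finishes the proof. ∎

**Lemma 2.** *If Step 1 attains its stated accuracy, then $|\hat V(s)-V(s)|\le\delta$ for every $s$ whose increments are supported on $\Gamma$.*

*Proof.* The map $\rho(z)=n(1+z)/(1-z)$ sends the unit disc to the right half-plane. Write $H_s(\rho(z))=\sum_lh_lz^l$. Proposition 2 gives $|h_l|\le1+2L$.

For large $C_1$ we have $n\le K\le n^2$. The point $z_K=(K-n)/(K+n)$ satisfies $\rho(z_K)=K$ and $0\le z_K\le1-n/K$. Therefore
$$\Big|\sum_{l\ge n}h_lz_K^l\Big|\le(1+2L)\frac Kn\,e^{-n^2/K}\le\frac\delta3.$$

On $|z|=1/3$ we have $|\rho|\le2n$ and $|e^{-\rho}|\le1$, so
$$|\hat H_s(\rho)-H_s(\rho)|\le e^{-8n}e^{2n}+\sum_{N>12n}\frac{(2n)^N}{N!}\le e^{-6n}+e^{-12n}e^{2en}\le2e^{-6n}.$$
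Cauchy's estimate gives $|\hat h_l-h_l|\le2\cdot3^le^{-6n}$. Summed over $l<n$, these errors are at most $e^{-4n}\le\delta/3$.

Finally, Proposition 1 gives
$$|H_s(K)-V(s)|\le C\ln(n/\varepsilon)\min\Big\{\frac1{n^2},\frac{M\ln n}{n^3}\Big\}.$$
By the definitions of $n$ and $D$, this is at most $\delta/3$ when $C_1$ is large. ∎

Call a refinement *accurate* if the empirical distribution function of its sample is within $\delta/4$ of the true one.

**Lemma 3.** *If all estimates and refinements are accurate, there are $O(\delta^{-4})$ refinements.*

*Proof.* A *gap* is a set of outcomes $\{j,\dots,j'-1\}$, where $j,j'$ are consecutive in $\Gamma$ and $j'-j\ge2$.

Take a $\delta/(16L)$-net $\mathcal N$ of $[0,1]$ with $O(1/\delta)$ points, and define the measure $Q=\sum_{a\in\mathcal N}\mathbb Ef(a)$ on outcomes. The probability of an outcome interval is $2L$-Lipschitz in effort. Hence, for every contract $s$ and interval $I$,
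$$P_s(I)\le Q(I)+\delta/8.\tag{4}$$
Consider the potential $\sum_{\text{gaps }I}Q(I)^2$, which starts at $O(\delta^{-2})$.

Suppose $s$ triggers a refinement, and put $P=P_{s^+}$. Lemma 2 and (1) give
$$\delta<V(s^+)-V(s^-)\le\langle s^+-s^-,P\rangle.$$
The vector $s^+-s^-$ is a nonnegative combination of gap indicators with total weight at most one. So some gap $I$ has $P(I)>\delta$, and then $Q(I)\ge7\delta/8$.

A new gap $I'\subseteq I$ contains no sampled outcome, so $P(I')\le\delta/2$. The set $I\setminus I'$ consists of at most two intervals, and (4) gives $Q(I\setminus I')\ge\delta/4$. Thus
$$\sum_{I'\subseteq I}Q(I')^2\le Q(I)\big(Q(I)-\delta/4\big)\le Q(I)^2-\delta^2/8.$$
Splitting the other gaps cannot increase the potential, so it falls by at least $\delta^2/8$ in each refinement. ∎

**Proof of Theorem 1.** If $m\le D$, estimate $V$ to accuracy $\delta$ at all contracts whose payments are multiples of $\delta$. This takes $\exp(O(m\ln(1/\varepsilon)))$ rounds. Since $V$ is $1$-Lipschitz, Lemma 1(b) applies.

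Otherwise run Algorithm 1, aborting if it exceeds the bound of Lemma 3. Then $|\Gamma|\le\varepsilon^{-O(1)}$, and each pass uses at most $(n|\Gamma|+1)^{13n}$ patterns. By Hoeffding's inequality [9], $O(e^{16n}n\ln(1/\varepsilon))$ fresh samples per pattern make all estimates accurate with probability $1-\varepsilon/2$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [12], a refinement with $R$ samples is inaccurate with probability at most $2e^{-R\delta^2/8}$. For large $C_1$, all refinements are therefore accurate with probability $1-\varepsilon/2$.

On these events the algorithm reaches Step 4, where every contract satisfies
$$\hat V(s^-)-\delta\le V(s^-)\le V(s)\le V(s^+)\le\hat V(s^-)+4\delta.$$
Lemma 1(b) gives an $\varepsilon$-optimal contract. The total number of rounds is $\exp(O(n\ln(1/\varepsilon)))$. ∎

## 6 Proofs for the Lower Bound in Section 4

Let $d=4k$ and $\pi_j=j/d$. A flat payment $s_0$ does not affect outcomes and only lowers the principal's utility. In this section we therefore describe contracts by their increments $x=(x_1,\dots,x_d)$, which range over $\mathcal X=\{x\ge0:\sum_jx_j\le1\}$. The increments of $\pi$ are $\bar x=\mathbf 1/d$.

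We take $k$ sufficiently large. A quantity is *negligible* if it decays faster than every power of $1/k$, uniformly in $M$ and $\sigma$.

### Step 1. Realizable functions

Set
$$\gamma_j=1-\frac j{2d},\qquad b_0=\frac{\min\{L,1\}}4,\qquad\kappa=\min\Big\{\frac{b_0^2}\lambda,\frac{b_0}2\Big\},\qquad y_0=\frac\kappa{24}.$$
Call $F\in C^1(\mathbb R^d)$ *realizable* if some population satisfying Assumption 1 has mean tail probabilities $y_0\gamma+\nabla F(x)$ under every $x\in\mathcal X$. The principal's utility is then
$$U_F(x)=\langle\bar x-x,\ y_0\gamma+\nabla F(x)\rangle.$$
A constant technology realizes $F=0$. By mixing populations, every nonnegative mixture of realizable functions with total weight at most one is realizable. The next lemma is proved in the appendix.

**Lemma 4.** *There is a constant $c_0\in(0,1/8]$ such that the following holds with $\alpha=c_0\min\{1,\sqrt{M/k}\}$. If $\phi\in C^2(\mathbb R)$ and $\phi''>0$, then $x\mapsto\phi(\langle w,x\rangle)$ is realizable in each of these cases:*

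(a) *$w=\gamma$, $\phi'(0)=0$ and $\phi''\le\kappa$;*

(b) *$\|w-\gamma\|_\infty\le\alpha$, $|\phi'|\le c_0/k$ and $\phi''\le\kappa$;*

(c) *$\|w\|_2=1$, $|\phi'(0)|\le c_0/k^2$ and $\phi''\le c_0/k^2$.*

### Step 2. A hidden bump

Split the coordinates into $k$ consecutive blocks of four. Let $p_i$ equal $(1,-1,-1,1)$ on block $i$ and zero elsewhere. Define
$$X_i(x)=\sum_{j\in\text{block }i}x_j-\frac1k\sum_jx_j,\qquad Y_i(x)=\langle p_i,x\rangle,\qquad x^\sigma=\frac1{4d}\Big(\mathbf 1+\sum_i\sigma_ip_i\Big).$$
Then $x^\sigma\in\mathcal X$, $X(x^\sigma)=0$ and $Y(x^\sigma)=\sigma/(4k)$.

Put $\bar\zeta=\langle\gamma,\bar x\rangle\in[1/2,3/4]$ and $\zeta_0=\bar\zeta/4$. Since $\gamma_j$ is affine in $j$, each $p_i$ is orthogonal to $\gamma$. Hence $\langle\gamma,x^\sigma\rangle=\zeta_0$ for all $\sigma$.

The bump will be supported on
$$\mathcal R_\sigma=\{x:\ \|X(x)\|_\infty\le1/(8k),\ \ \langle\sigma,Y(x)\rangle\ge1/8\}.$$
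If $x\in\mathcal X$ meets the first condition, then $|Y_i(x)|\le2/k$ for all $i$. Hoeffding's inequality therefore gives
$$\Pr_\sigma[x\in\mathcal R_\sigma]\le e^{-k/512}\quad\text{for every }x\in\mathcal X.\tag{5}$$

Choose the scales
$$q=\ln k,\qquad\tau=\frac\alpha{3q},\qquad\ell=\frac\tau{8qk},\qquad h=2q^2\ell=\frac\alpha{12k}.$$
Define $Zx=\tau\,(X(x),Y(x)/\sqrt k)\in\mathbb R^{2k}$, and $w(g)=\gamma+Z^\top g$ for $g\in\mathbb R^{2k}$. Then
$$Z\bar x=0,\qquad\|Zx^\sigma\|_2=2q\ell,\qquad\|w(g)-\gamma\|_\infty\le3\tau\|g\|_\infty.\tag{6}$$

Let $\mu$ be the standard Gaussian measure on $\mathbb R^{2k}$. We approximate it by a signed measure whose Fourier transform has compact support. Fix a smooth even function $\chi$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Choose an orthonormal basis $e_1,\dots,e_{2k}$ that begins with the first $k$ coordinate vectors and $(0,\sigma/\sqrt k)$. Let $\mu_\sigma$ have Fourier transform
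$$\hat\mu_\sigma(y)=e^{-\|y\|_2^2/2}\prod_{r=1}^{2k}\chi(\langle e_r,y\rangle/q).$$
This measure is real and even, has total mass one, and has a Schwartz density. Moreover,
$$\int(1+\|g\|_2^2)\,d|\mu_\sigma-\mu|\ \text{ is negligible.}\tag{7}$$
To see this, note that $e^{-t^2/2}(1-\chi(t/q))$ and its fourth derivative have $L^1$ norms $O(e^{-q^2/10})$. By Fourier inversion, the one-dimensional factors of the two densities differ at $v$ by $O(e^{-q^2/10}/(1+v^4))$. Replacing the $2k$ factors one at a time bounds the integral in (7) by $O(k^2e^{-q^2/10})$.

Fix a smooth real function $\beta$ supported in $[1,2]$ with $\int\omega\beta(\omega)\,d\omega=1$, and put $\psi(v)=\int\beta(\omega)\sin(\omega v)\,d\omega$. Then $\psi$ is a Schwartz function with $\psi'(0)=1$. Define
$$\Psi_\sigma(x)=\ell^2\int\psi\Big(\frac{\langle w(g),x-x^\sigma\rangle}\ell\Big)\,d\mu_\sigma(g).$$

**Lemma 5.** *The gradient $\nabla\Psi_\sigma$ vanishes outside $\mathcal R_\sigma$, and $\nabla\Psi_\sigma(x^\sigma)=\ell\gamma$.*

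*Proof.* Integrating first over $g$ gives
$$\Psi_\sigma(x)=\ell^2\int_1^2\beta(\omega)\sin\Big(\frac{\omega\langle\gamma,x-x^\sigma\rangle}\ell\Big)\,\hat\mu_\sigma\Big(\frac{\omega Z(x-x^\sigma)}\ell\Big)\,d\omega.$$
This is zero unless $|\langle e_r,Z(x-x^\sigma)\rangle|\le q\ell$ for every $r$. For $r\le k$ the condition reads $|X_r(x)|\le1/(8k)$. For $r=k+1$ it reads $|\langle\sigma,Y(x)\rangle-1/4|\le1/8$. So $\Psi_\sigma$ vanishes on the open complement of $\mathcal R_\sigma$.

Since $\mu_\sigma$ is even and has mass one, $\nabla\Psi_\sigma(x^\sigma)=\ell\int w(g)\,d\mu_\sigma=\ell\gamma$. ∎

### Step 3. Making the weights nonnegative

Choose $\phi_1\in C^2(\mathbb R)$ with $\phi_1'(0)=0$, $0<\phi_1''\le\kappa$, and
$$|\phi_1'(\zeta)-\kappa\min\{\zeta,\zeta_0\}|\le k^{-5}\quad\text{on }[0,1].$$
Let $\phi_2$ satisfy $\phi_2'(v)=h\arctan(v/h)$, and let $\mathcal E=\{g:\|g\|_\infty\le q\}$. Define three functions that do not depend on $\sigma$:
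$$F_1(x)=\phi_1(\langle\gamma,x\rangle),\qquad F_2(x)=y_0\int_{\mathcal E}\phi_2(\langle w(g),x\rangle-\zeta_0)\,d\mu,\qquad F_3(x)=k^{-5}\|x\|_2^2.$$
The first will make every $x^\sigma$ nearly optimal. The second absorbs the main part of the bump, and the third absorbs the remainder.

Choose $C_\psi\ge1$ with $|\psi'|\le C_\psi$ and $|\psi''(v)|\le C_\psi/(1+v^2)$. Put $c_1=y_0/(6C_\psi)$ and
$$F_0=\frac{F_1+F_2+F_3}3,\qquad F_\sigma=F_0+\frac{c_1}3\Psi_\sigma.$$

**Lemma 6.** *The function $F_0$ and every $F_\sigma$ are realizable.*

*Proof.* Cases (a), (b) and (c) of Lemma 4 show that $F_1$, $F_2$ and $F_3$ are realizable. Hence so is $F_0$.

Let $\mathcal E_\sigma=\mathcal E\cap\{|\langle g,Zx^\sigma\rangle|\le h\}$. By (6), its complement has Gaussian measure at most $(4k+2)e^{-q^2/2}$. Write $\mu_\sigma=\mu|_{\mathcal E_\sigma}+\nu$, and correspondingly $\Psi_\sigma=\Psi^{\rm main}+\Psi^{\rm rest}$. By (7) and Cauchy–Schwarz, $\int(1+\|g\|_2^2)\,d|\nu|$ is negligible. It suffices to realize $F_2+c_1\Psi^{\rm main}$ and $F_3+c_1\Psi^{\rm rest}$.

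*The main part.* For $g\in\mathcal E_\sigma$, put $v_g=\langle g,Zx^\sigma\rangle$. As a function of $v=\langle w(g),x\rangle-\zeta_0$, the integrand of $F_2+c_1\Psi^{\rm main}$ is
$$y_0\phi_2(v)+c_1\ell^2\psi((v-v_g)/\ell).$$
Since $\ell\le h$ and $|v_g|\le h$,
$$c_1\Big|\psi''\Big(\frac{v-v_g}\ell\Big)\Big|\le\frac{y_0/6}{1+(v-v_g)^2/h^2}\le\frac{y_0/2}{1+v^2/h^2}=\frac{y_0}2\phi_2''(v).$$
The second derivative of the integrand therefore lies in $(0,\kappa]$. Its first derivative is at most $2h\le c_0/k$ in absolute value. By (6), $\|w(g)-\gamma\|_\infty\le\alpha$, so Lemma 4(b) applies. It also applies to the unperturbed integrands with $g\in\mathcal E\setminus\mathcal E_\sigma$.

*The remainder.* For any $g$, write $w=w(g)$. Since $\langle w,\bar x\rangle=\bar\zeta\ge1/2$, we have $\|w\|_2\ge\sqrt d/2\ge1$. Also $\|w\|_2^2\le2d(1+\|g\|_2^2)$. Consider
$$\langle w,x\rangle^2\pm c_1\ell^2\psi(\langle w,x-x^\sigma\rangle/\ell).$$
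As a function of $\langle w/\|w\|_2,x\rangle$, it has second derivative between $\|w\|_2^2$ and $3\|w\|_2^2$. Its derivative at zero is at most $\|w\|_2^2$ in absolute value. By Lemma 4(c), it is $3k^2\|w\|_2^2/c_0$ times a realizable function.

Integrate against $|\nu|$, choosing the sign of $\nu$ at each $g$. With $\Sigma=\int w(g)w(g)^\top d|\nu|$, this expresses $x^\top\Sigma x+c_1\Psi^{\rm rest}(x)$ as a mixture of realizable functions of negligible total weight.

The trace of $\Sigma$ is negligible, so the eigenvalues of $k^{-5}I-\Sigma$ lie in $(0,k^{-5}]$. Applying Lemma 4(c) to its $d$ eigenvectors expresses $F_3(x)-x^\top\Sigma x$ as a mixture of total weight $O(k^{-2})$. The two mixtures add up to $F_3+c_1\Psi^{\rm rest}$, and their combined weight is below one. ∎

### Step 4. Every good contract lies in the bump

**Lemma 7.** *If $x\in\mathcal X\setminus\mathcal R_\sigma$, then $U_{F_\sigma}(x)<U_{F_\sigma}(x^\sigma)-c_1\ell/10$.*

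*Proof.* Define
$$B(\zeta)=(\bar\zeta-\zeta)\Big(y_0+\frac\kappa3\min\{\zeta,\zeta_0\}\Big).$$
Its slope is at least $\kappa/12-y_0=y_0$ below $\zeta_0$, and at most $-y_0$ above $\zeta_0$. Hence $B(\zeta)\le B(\zeta_0)-y_0|\zeta-\zeta_0|$.

For any $x\in\mathcal X$, write $\zeta=\langle\gamma,x\rangle$ and $v=\langle g,Zx\rangle$. Since $Z\bar x=0$, the utility $U_{F_0}(x)$ is within $k^{-5}$ of
$$B(\zeta)+\frac{y_0}3\int_{\mathcal E}(\bar\zeta-\zeta-v)\,\phi_2'(\zeta-\zeta_0+v)\,d\mu.$$
The function $\phi_2'$ is odd, increasing and $1$-Lipschitz. Pair $g$ with $-g$ in the integral. The part with factor $\bar\zeta-\zeta$ is then at most $|\zeta-\zeta_0|$ in absolute value. The part with factor $-v$ lies in $[-\|Zx\|_2^2,0]$. Using (6), we obtain
$$\sup_{\mathcal X}U_{F_0}\le B(\zeta_0)+k^{-5},\qquad U_{F_0}(x^\sigma)\ge B(\zeta_0)-q^2\ell^2-k^{-5}.$$

By Lemma 5, $U_{F_\sigma}=U_{F_0}$ outside $\mathcal R_\sigma$, while
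$$U_{F_\sigma}(x^\sigma)-U_{F_0}(x^\sigma)=\frac{c_1\ell}3(\bar\zeta-\zeta_0)\ge\frac{c_1\ell}8.$$
Both $q^2\ell^2$ and $k^{-5}$ are $o(\ell)$, uniformly in $M\ge1$. The lemma follows. ∎

**Proof of Theorem 2.** Let $\mathcal D_\sigma$ realize $F_\sigma$. Since $\ell=\alpha/(24k\ln^2k)$, we have $\varepsilon_k\le c_1\ell/10$ for large $C$. By Lemma 7, every $\varepsilon_k$-optimal contract has its increments in $\mathcal R_\sigma$.

Exact feedback can simulate sampled outcomes, so it suffices to treat exact feedback. Fix the algorithm's random seed and run it against a population realizing $F_0$. The resulting $T$ contracts do not depend on $\sigma$. By (5), they all avoid $\mathcal R_\sigma$ except with probability at most $Te^{-k/512}$. When they do, Lemma 5 shows inductively that the run against $\mathcal D_\sigma$ is identical. That run posts no $\varepsilon_k$-optimal contract. ∎

## 7 Conclusion and Discussion

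Under the first-order approach, monotone bounded contracts for a stochastic population can be learned at a cost independent of the number of outcomes. Up to logarithmic factors in the exponent, that cost is $\exp(1/\varepsilon)$. It falls to $\exp(\varepsilon^{-2/3})$ under a fixed curvature bound $M\ge1$.

Our results leave open the logarithmic factors and the rate for linear technologies. The lower bound uses a continuum of types, does not impose monotone likelihood ratios or stochastic dominance, and applies to principals who experiment within the class of monotone bounded contracts. Stronger assumptions on the population, or a richer class of experiments, may permit faster learning.

## Appendix A: Proof of Lemma 4

We first record a condition for valid tail probabilities. The entries of $\gamma$ lie in $[1/2,1)$ and decrease in steps of $1/(2d)$. Hence $y\gamma+e$ is nonincreasing with entries in $[0,1]$ whenever
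$$y_0/2\le y\le1/2,\qquad\|e\|_\infty\le y_0/(8d).\tag{8}$$

**The cost function.** Suppose $b>0$ and $\phi''\le b^2/\lambda$. For $p\in[0,2]$ put $a(p)=(\phi'(p)-\phi'(0))/b$, and suppose $a(2)\le1$. Define the cost by $c(0)=0$ and $c'(a(p))=bp$, and extend it beyond $a(2)$ with constant second derivative. Then $c$ is increasing and $C^2$, with $c''(a(p))=b^2/\phi''(p)\ge\lambda$.

Take a concave technology such that
$$G(a)=y_0\gamma+(\phi'(0)+ba)\,w\qquad\text{for }0\le a\le a(2).\tag{9}$$
In all three cases $p=\langle w,x\rangle\le2$ on $\mathcal X$. On $[0,a(2)]$ the agent's marginal utility is $bp-c'(a)$. By concavity, his best response is $a(p_+)$. His tail probabilities are therefore
$$y_0\gamma+\phi'(p_+)\,w.\tag{10}$$
In cases (a) and (b) we have $w\ge0$, so $p_+=p$ and (10) is the required response. It remains to construct the technologies and to handle negative $p$ in case (c).

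**Case (a).** Take $b=b_0$ and use (9) on all of $[0,1]$. Then $a(2)\le2\kappa/b_0\le1$. The technology is linear and $L$-Lipschitz, and it is valid by (8).

**Case (b).** Take $b=b_0$, $e=w-\gamma$ and $A=y_0/(32k\alpha)$. For small $c_0$,
$$a(2)\le\frac{2c_0}{kb_0}\le\min\{A,1\},\qquad|\phi'(0)|\le\frac{c_0}k\le\frac{\min\{A,y_0\}}2.$$
Let $r$ be a convex $C^2$ function that is zero on $[0,A]$, has slope one beyond $2A$, and satisfies $r''\le2/A$. Define
$$G(a)=\big[y_0+\phi'(0)+b_0(a-2\alpha r(a))\big]\gamma+\big[\phi'(0)+b_0(a-r(a))\big]e.$$
This agrees with (9) for $a\le A$.

The first bracket lies in $[y_0/2,1/2]$. Since $0\le a-r(a)\le2A$, the second is at most $A$ in absolute value. As $A\alpha=y_0/(8d)$, condition (8) holds.

The derivative $G'$ is a convex combination of $b_0w$ and $b_0(1-2\alpha)\gamma$, so its entries lie in $[0,L]$. Finally,
$$G''=-b_0r''(e+2\alpha\gamma),$$
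and the entries of $e+2\alpha\gamma$ lie in $[0,3\alpha]$. For small $c_0$ this gives
$$0\le-G_j''\le\frac{6b_0\alpha}A=\frac{192\,b_0k\alpha^2}{y_0}\le M.$$

**Case (c).** Put $\tilde\phi(p)=2\phi(p)-\phi'(0)p$ and $b=y_0/(16d)$. For small $c_0$ we have $\tilde\phi''\le\min\{b^2/\lambda,b/2\}$ and $|\tilde\phi'(0)|\le b$.

Apply the construction to $(w,\tilde\phi)$ and to $(-w,\tilde\phi(-\,\cdot))$, using (9) on all of $[0,1]$. In both applications $a(2)\le1$. Both technologies are linear and $L$-Lipschitz, and they are valid by (8). By (10), an equal mixture of the two types has tail probabilities
$$y_0\gamma+\frac{\tilde\phi'(\max\{p,0\})+\tilde\phi'(\min\{p,0\})}2\,w=y_0\gamma+\phi'(p)\,w,$$
as required. ∎
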